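\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dist}{\operatorname{dist}}

\title{Exact asymptotics for the uniform error of multilevel\\ Gaussian process emulators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An expensive simulator can be emulated by fitting independent Gaussian processes to the differences between consecutive levels of fidelity. Ehara and Guillas bounded the uniform error of this emulator on tensor grids by a sum of single-level bounds, and allocated the budget by minimizing that sum. We determine the error itself, including its leading constant. For arbitrary designs and any number of levels, it equals a variational functional of the pointwise error variances, up to a remainder whose constants do not depend on the number of levels. For space-filling designs and correctly specified smoothness, the formula is asymptotically exact whenever the error has any deterministic equivalent. On tensor grids we reduce it to a maximum over the input domain and find the exact constant of the optimal allocation. The earlier bound and the earlier allocation can both lose a power of the number of levels. Examples show that the optimal numbers of runs depend on arithmetic relations between the grids.
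\end{abstract}

\section{Introduction}
When a simulator is too costly to be run at every input of interest, it is replaced by an emulator, most often a Gaussian process (GP) conditioned on a limited number of runs \cite{sacks}. Many simulators are also available at several resolutions, so that cheap runs can do part of the work of expensive ones. To divide a budget between the resolutions, one needs to know how the error of the combined emulator depends on the design at each of them. We study the largest error over the input domain, which is the relevant one if the emulator is to be trusted at all inputs at once.

Multi-fidelity GP emulation goes back to \cite{ko}. Ehara and Guillas \cite{eg} emulate the terms of a telescoping sum separately, as in multilevel Monte Carlo \cite{giles}, and propose a sequential design, MLASCE. For tensor grids, their Theorem 3 bounds the error by adding up the single-level bounds of \cite{wtw}, and their Proposition 2 chooses the numbers of runs that minimize the sum. Later, \cite{sung} bounded the cost of reaching a target accuracy for deterministic increments, \cite{ct} did so for the mean squared error of Gaussian increments, and \cite{stk} obtained $L^2$ rates with estimated variances. These multilevel results are upper bounds with unspecified constants. Exact mean squared errors for two levels on infinite grids are computed in \cite{zb}. For a single level, the order of the uniform error is known \cite{tw}, and exact constants are known for certain interpolants in one dimension \cite{ritter,sel}. None of this tells us how the uniform errors of different levels combine. The difficulty is that the levels have their largest errors at different inputs and vary on different spatial scales.

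We make two contributions. The first, Theorem \ref{main}, replaces the upper bound of \cite{eg} by a formula with leading constant one. It allows arbitrary designs, any number of levels, and variances and smoothness that change with the level, and it extends to sequential designs. The second concerns tensor grids. Theorem \ref{grid} evaluates the formula in every dimension, including the effect of the boundary, and Proposition \ref{alloc} gives the smallest error attainable by such grids with a given budget, up to a factor $1+o(1)$.

The formula combines two known objects. One is the ground state energy of Derrida's generalized random energy model \cite{derrida,bk}, which also governs fields whose variance depends on the scale \cite{ao}. The other is the majorizing measure of Fernique and Talagrand \cite{fernique,talagrand}, which describes Gaussian suprema up to a constant factor. Using the law of the maximizer is an idea of Fernique, and Gaussian shifts have recently been used for lower bounds, up to constants, in \cite{zadik,pz}. Kriging errors have no tree or Markov structure in general. Our proof needs only their H\"older continuity and an $L^2$ bound on their covariance.

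Section \ref{sec:bg} sets out the model and the results we quote. Section \ref{sec:main} proves the general formula, and Section \ref{sec:grid} treats tensor grids and the numbers of runs. Section \ref{sec:ex} works out three examples. The auxiliary lemmas are proved in the appendices.

\section{Gaussian process emulation: multilevel setting and known bounds}\label{sec:bg}
Let $\D\subset\mathbb R^d$ be the input domain, $\Delta$ its diameter, and $B(x,r)$ a closed Euclidean ball. As in \cite{eg}, the most accurate simulator is modeled by $\sum_{l=1}^L\eta_l$, where the increments $\eta_l$ are independent centered GPs with continuous paths. One evaluation of $\eta_l$ costs $t_l>0$. It is evaluated on a design $X_l\subset\D$ with $N_l$ points and fill distance $r_l=\sup_{x\in\D}\dist(x,X_l)$. For a working kernel $K_l$, the predictive mean is $I_l\eta_l$, where
\[
I_lf(x)=K_l(x,X_l)^\top K_l(X_l,X_l)^{-1}f(X_l).
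\]
We write $Z_l=\eta_l-I_l\eta_l$, $Z=\sum_lZ_l$ and
\[
s_l(x)^2=\operatorname{Var}Z_l(x),\qquad \cE=\sup_{x\in\D}|Z(x)|,\qquad \cE_+=\sup_{x\in\D}\sum_{l=1}^L|Z_l(x)|.
\]
Thus $\cE$ is the uniform error of the emulator. If $K_l$ is the true kernel, $s_l^2$ is the usual predictive variance.

\subsection{Mat\'ern kernels and Sobolev spaces}
The Mat\'ern kernel with smoothness $\nu$, correlation length $\lambda$ and variance $\sigma^2$ is
\begin{equation}\label{matern}
K(x,x')=b\int_{\mathbb R^d}\frac{\ee^{\mathrm i\omega\cdot(x-x')}\,d\omega}{(\kappa^2+|\omega|^2)^{\nu+d/2}},\qquad
\kappa=\frac{\sqrt{2\nu}}\lambda,\quad b=\frac{\sigma^2\kappa^{2\nu}\Gamma(\nu+d/2)}{\pi^{d/2}\Gamma(\nu)}.
\end{equation}
The true parameters of $\eta_l$ are $(\nu_{l,0},\lambda_{l,0},\sigma_l^2)$. The working kernel $K_l$ has parameters $(\nu_l,\lambda_l)$, and its variance does not affect $I_l$.

On a convex body $\D$, the reproducing kernel Hilbert space (RKHS) of \eqref{matern} is the Sobolev space $W_2^\beta(\D)$, $\beta=\nu+d/2$, with an equivalent norm, and interpolation is an orthogonal projection in the RKHS \cite{wendland}. We also use the sampling inequality \cite[Theorem 4.1]{alt}: if $\beta>d/2$ and $f\in W_2^\beta(\D)$ vanishes on a set with fill distance $r$, then
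\begin{equation}\label{zeros}
\|f\|_{L^2(\D)}\le C(\D,\beta)\,r^\beta\|f\|_{W_2^\beta(\D)}.
\end{equation}
The reference assumes that $r$ is small. For larger $r$ the inequality is trivial.

\subsection{Uniform error bounds and Gaussian suprema}
For sufficiently dense tensor grids and $\nu_l\le\nu_{l,0}$, the proof of \cite[Theorem 3]{eg} gives, with any prescribed probability $p<1$,
\begin{equation}\label{old}
\cE_+\le C\sum_{l=1}^L\sigma_lN_l^{-\nu_l/d}\log^{1/2}N_l .
\end{equation}
The constant depends on $p$. In \cite{eg}, $\sigma_l$ is then bounded by a power of the difference between consecutive mesh sizes of the solver.

We use the following standard facts \cite{at}. The supremum of a continuous Gaussian process on a compact set, with variances at most $v^2$, deviates from its mean by more than $u$ with probability at most $2\exp(-u^2/2v^2)$. We call this \emph{concentration}. The maximum of $n$ centered variables with such tails has mean $O(v\sqrt{\log 2n})$. Finally, by Dudley's bound, a centered GP on $Q\subset\mathbb R^d$ whose increments have standard deviation at most $v(|x-x'|/\operatorname{diam}Q)^\gamma$ has expected oscillation at most $C(d,\gamma)v$.

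\section{The uniform error of a multilevel emulator with arbitrary designs}\label{sec:main}
\subsection{A variational formula}
Given $H\in[0,\infty]^L$, call $y\in[0,\infty)^L$ \emph{admissible} for $H$ if $\sum_{l\in A}y_l^2\le2\max_{l\in A}H_l$ for every nonempty set $A$ of levels. For $v\in[0,\infty)^L$ put
\[
\cG(v,H)=\sup\Big\{\sum_lv_ly_l:\ y\text{ is admissible for }H\Big\}.
\]
This is the ground state functional of the generalized random energy model. One may think of $y_l$ as the standardized error of level $l$, and of $\ee^{H_l}$ as the number of independent chances that this level has to be large.

The functional is nondecreasing in both arguments and sublinear in $v$, and $\cG(v,cH)=\sqrt c\,\cG(v,H)$. Moreover,
\begin{gather}
|v|\sqrt{2\min\nolimits_lH_l}\le\cG(v,H)\le|v|\sqrt{2\max\nolimits_lH_l},\qquad \cG(v,H)\ge\max_lv_l\sqrt{2H_l},\label{G1}\\
\cG(v,H+H')\le\cG(v,H)+\sum_lv_l\sqrt{2H'_l}.\label{G2}
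\end{gather}
For \eqref{G2}, note that if $y$ is admissible for $H+H'$, then $\big((y_l^2-2H_l')_+^{1/2}\big)_l$ is admissible for $H$.

For a probability measure $\mu$ on $\D$, let $H_l^\mu(x)=-\log\mu(B(x,r_l))$. With $s(x)=(s_l(x))_l$, define
\begin{equation}\label{M}
\cM=\inf_\mu\ \sup_{x\in\D}\ \cG\big(s(x),H^\mu(x)\big).
\end{equation}
The size of $\cM$ and of the remainder will be measured by
\[
a_l=\sigma_lr_l^{\nu_l},\qquad S^2=\sum_la_l^2,\qquad
\Psi=\cG\Big(a,\big(\log\tfrac{\ee\Delta}{r_l}\big)_l\Big),\qquad R=S\log^{3/2}\Big(\ee+\frac\Psi S\Big).
\]
We write $\lesssim$ and $\simeq$ for one-sided and two-sided bounds up to constants. In this section all constants depend only on $\D$, on the two fixed sets in Condition 2 below and, where Condition 5 is assumed, on $C_0$. In particular, they do not depend on $L$, the $\sigma_l$ or the designs. By \eqref{G1}, $S\le R\lesssim\Psi$.

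\begin{thm}\label{main}
Suppose that the following hold.
\begin{enumerate}
\item $\D$ is a compact convex set with nonempty interior.
\item All $\nu_l,\nu_{l,0}$ lie in a fixed finite subset of $(0,\infty)$, and all $\lambda_l,\lambda_{l,0}$ in a fixed compact subset of $(0,\infty)$.
\item $\nu_l\le\nu_{l,0}$ for every $l$.
\item $X_1,\dots,X_L$ are nonempty finite subsets of $\D$.
\end{enumerate}
Then
\begin{equation}\label{formula}
|\E\cE-\cM|\lesssim R,\qquad \cM\lesssim\Psi,\qquad 0\le\E\cE_+-\E\cE\lesssim\sum_la_l .
\end{equation}
For $p\in[0,1)$, each of $\cE$ and $\cE_+$ is within $CS\log^{1/2}\frac2{1-p}$ of its mean with probability at least $p$. Suppose in addition:
\begin{enumerate}
\item[5.] $\nu_l=\nu_{l,0}$ and $r_l\le C_0N_l^{-1/d}$ for every $l$.
\end{enumerate}
Then
\begin{equation}\label{order}
\E\cE\simeq\Psi,\qquad \E\cE_+\simeq\Psi+\sum_la_l .
\end{equation}
Along any sequence of such models and designs with $\Psi/S\to\infty$, we have $\cE/\cM\to1$ in $L^1$. If $\Psi/S\not\to\infty$, there is no deterministic sequence whose ratio to $\cE$ tends to one in probability.
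\end{thm}

By \eqref{G1}, Condition 5 and $\min_lN_l\to\infty$ imply $\Psi/S\to\infty$, however fast $L$ grows. The relative remainder is then $O\big((\log\log N)^{3/2}/\sqrt{\log N}\big)$ with $N=\min_lN_l$.

\subsection{Error analysis}
Two lemmas are needed, and both are proved in Appendix \ref{appA}. Fix $\gamma\in(0,1)$ smaller than every permitted smoothness.

\begin{lem}\label{cov}
Under Conditions 1--4, for $x,x'\in\D$,
\[
s_l(x)\lesssim a_l,\qquad \big(\E|Z_l(x)-Z_l(x')|^2\big)^{1/2}\lesssim a_l\Big(\frac{|x-x'|}{r_l}\Big)^\gamma,\qquad
\big\|\E[Z_l(\cdot)Z_l(x)]\big\|_{L^2(\D)}\lesssim a_l^2r_l^{d/2}.
\]
If $\nu_l=\nu_{l,0}$, then also $s_l(x)\gtrsim\sigma_l\dist(x,X_l)^{\nu_l}$.
\end{lem}

We group the levels by fill distance. Put $\epsilon_j=2^{1-j}\Delta$ for $j\ge1$, and say that level $l$ has \emph{scale} $j$ if $\epsilon_{j+1}<r_l\le\epsilon_j$. Let $J$ be the largest scale that occurs. Let $G_j$ and $\alpha_j^2$ be the sums of $Z_l$ and $a_l^2$ over the levels of scale $j$. The fields $G_j$ are independent. We denote their covariances by $\Sigma_j$ and their standard deviations by $g_j$. Summing over levels shows that the three upper bounds of Lemma \ref{cov} hold for $G_j$, with $(\alpha_j,\epsilon_j)$ in place of $(a_l,r_l)$. We also write
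\[
n(j)=1+\lfloor\log_2j\rfloor,\qquad [z]_j=\sum_{i\le j}z_i^2,\qquad \phi(u)=\sqrt u\,\log(\ee+u).
\]
The next lemma creates slack in the constraints at a small price.

\begin{lem}\label{trim}
Let $B\ge1$, and let $z\in[0,\infty)^J$ satisfy $[z]_j\le Bj$ for all $j$. There is $z'$ with $0\le z'\le z$ such that $\sum_j\alpha_j(z_j-z_j')\le C(B)R$ and
\[
[z']_j\le[z]_j-B\phi([z]_j)-Bn(j)^2\qquad\text{whenever }z_j'>0.
\]
\end{lem}

For such $z$ we will also use, without comment, that $\sum_j\alpha_jz_jj^{-2}\le C(B)S$.

\begin{proof}[Proof of Theorem \ref{main}]
By convexity, the uniform law on $\D$ gives mass at least $(r/\Delta)^d$ to $B(x,r)$ for $x\in\D$ and $r\le\Delta$. Taking this law in \eqref{M} gives $\cM\lesssim\Psi$. The statement about probability $p$ is concentration, since $\cE$ and $\cE_+$ are suprema of Gaussian processes with variances $\lesssim S^2$.

\medskip\noindent\emph{Step 1: $\cM\le\E\cE+CR$.}
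Let $\tau$ be the lexicographically smallest maximizer of $Z$. By the $L^2$ bound on $\Sigma_j$, for a small constant $c$ the density
\[
x\mapsto c\sum_{j:\,\alpha_j>0}j^{-2}\alpha_j^{-4}\epsilon_j^{-d}\,\E\big[\Sigma_j(x,\tau)^2\big]
\]
has mass at most $1/2$ on $\D$. Spread the remaining mass uniformly to obtain a probability measure $\mu$.

Fix $x\in\D$. For each $j$ with $\alpha_j>0$, put
\[
U_j=\{w\in\D:\Sigma_j(x,w)>\alpha_j^2j^{-4}\},\qquad \theta_j=\big(-2\log\PP(\tau\in U_j)\big)^{1/2}.
\]
We have $|\Sigma_j(x',w)-\Sigma_j(x,w)|\lesssim\alpha_j^2(|x-x'|/\epsilon_j)^\gamma$. Hence, for a small $c'$, $\Sigma_j(x',w)\ge\alpha_j^2j^{-4}/2$ whenever $w\in U_j$ and $|x'-x|\le c'\epsilon_jj^{-4/\gamma}$. Integrating over these $x'$ gives
\[
\mu(B(x,\epsilon_{j+1}))\gtrsim j^{-10-4d/\gamma}\,\PP(\tau\in U_j).
\]
Together with the uniform part of $\mu$, this shows that $2H_l^\mu(x)\le\min\{Cj,\ \theta_j^2+Cn(j)\}$ for every level of scale at most $j$.

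Let $y$ be admissible for $H^\mu(x)$, and let $z_j^2$ be the sum of $y_l^2$ over the levels of scale $j$. Then $\sum_ls_l(x)y_l\le\sum_jg_j(x)z_j$. Also $[z]_j\le Cj$ for all $j$, and $[z]_j\le\theta_j^2+Cn(j)$ if $\alpha_j>0$. Apply Lemma \ref{trim} with a large constant $B$, and then set $z'_j=0$ wherever $g_j(x)<\alpha_jj^{-2}$. Call $j$ \emph{active} if $z_j'>0$. We obtain
\begin{equation}\label{slack}
\sum_ls_l(x)y_l\le\sum_jg_j(x)z_j'+CR,\qquad [z']_j+\phi([z']_j)\le\theta_j^2\quad\text{for active }j.
\end{equation}

We now raise the field at $x$, one scale at a time. For active $j$ let $\xi_j=G_j(x)/g_j(x)$ and $\psi_j=\Sigma_j(x,\cdot)/g_j(x)$. Set both to zero for the other $j$. For active $j$, the $\xi_j$ are independent standard normal variables, and
\[
\psi_j(x)=g_j(x),\qquad \psi_j\lesssim\alpha_j\ \text{ on }\D,\qquad \psi_j\le\alpha_jj^{-2}\ \text{ outside }U_j .
\]
Let $Z^{(j)}=Z+\sum_{i\le j}z_i'\psi_i$, and let $\tau_j$ be its lexicographically smallest maximizer. For active $j$ write $u=[z']_j$. By the Cameron--Martin formula, $Z^{(j)}$ has the law of $Z$ under the density $\exp(\sum_{i\le j}z_i'\xi_i-u/2)$. H\"older's inequality with exponent $k>1$ therefore gives
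\[
\PP(\tau_j\in U_j)\le\exp\big(\tfrac12(k-1)u-\tfrac12(1-k^{-1})\theta_j^2\big).
\]
Use \eqref{slack} and take $k^2=1+\phi(u)/u$. Then
\[
\PP(\tau_j\in U_j)\le\exp\Big(-\tfrac12\big(\sqrt{u+\phi(u)}-\sqrt u\big)^2\Big)\lesssim\frac1{1+u},
\]
because $\sqrt{u+\phi(u)}-\sqrt u\sim\frac12\log u$ as $u\to\infty$. Since $\max Z^{(j)}-\max Z^{(j-1)}\le z_j'\psi_j(\tau_j)$, it follows that
\[
\sum_jg_j(x)z_j'=\E Z^{(J)}(x)\le\E\max Z^{(J)}\le\E\max Z+C\sum_j\frac{\alpha_jz_j'}{1+[z']_j}+\sum_j\alpha_jz_j'j^{-2}.
\]
Both sums on the right are $\lesssim S$. For the first, use the Cauchy--Schwarz inequality and $\sum_j(z_j')^2(1+[z']_j)^{-2}\le\int_0^\infty(1+u)^{-2}du=1$. By \eqref{slack}, $\cG(s(x),H^\mu(x))\le\E\cE+CR$ for every $x$.

\medskip\noindent\emph{Step 2: $\E\cE\le\cM+CR$.}
Let $\mathcal Q_j$ be the partition of $\D$ by half-open dyadic cubes of side $2^{-j-\lceil2n(j)/\gamma\rceil}\Delta$. These partitions are nested, and $|\mathcal Q_j|\lesssim2^{jd}j^C$. Write $Q_j(x)$ for the cell containing $x$. Choose a point in each cell. Let $\bar G_j(x)$ and $\bar g_j(x)$ be the values of $G_j$ and $g_j$ at the point chosen in $Q_j(x)$. The H\"older bound gives $|\bar g_j-g_j|\lesssim\alpha_jj^{-2}$. Dudley's bound and concentration in each cell give
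\begin{equation}\label{disc}
\E\sum_j\sup_\D|G_j-\bar G_j|\lesssim\sum_j\alpha_jj^{-2}\sqrt{\log(2|\mathcal Q_j|)}\lesssim S .
\end{equation}

Fix any $\mu$. For $Q\in\mathcal Q_j$ and $x\in Q$, define
\[
\pi_j(Q)=\max\Big\{2^{-jd},\ \sup_{x'\in Q}\mu(B(x',\epsilon_j))\Big\},\qquad \rho_j(x)=\big(-2\log\pi_j(Q)\big)^{1/2}.
\]
Each point lies within $\epsilon_j$ of $O(j^C)$ cells, so $\sum_Q\pi_j(Q)\lesssim j^C$. Moreover, $\rho_j(x)$ is nondecreasing in $j$, $\rho_j(x)^2\lesssim j$, and $\rho_j(x)^2\le2H_l^\mu(x)$ for every level of scale $j$.

For each $x$, divide $\{1,\dots,J\}$ into \emph{blocks}, the maximal intervals on which both $\lfloor\rho_j(x)\rfloor$ and $n(j)$ are constant. At most $\rho_j(x)+n(j)$ blocks meet $\{1,\dots,j\}$. Over the part of each such block in $\{1,\dots,j\}$, sum the $\bar G_i(x)$ and standardize the sum, omitting it if its variance is zero. Let $\chi_j(x)$ be the sum of the squares of these standardized sums. It depends on $x$ only through $Q_j(x)$, and it is a chi-square variable with at most $\rho+n(j)$ degrees of freedom, where $\rho=\rho_j(x)$.

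With $\delta=(2+\rho^2)^{-1}$ we have $\E\exp\big((1-\delta)\chi_j/2\big)\le\delta^{-(\rho+n(j))/2}$. So, except with probability $\pi_j(Q_j(x))\ee^{-C_1n(j)}$,
\[
(1-\delta)\chi_j(x)\le\rho^2+(\rho+n(j))\log(2+\rho^2)+2C_1n(j).
\]
For a large constant $C_1$, these probabilities sum over all $j$ and all cells to at most $1/4$. Note that $(1-\delta)^{-1}=1+(1+\rho^2)^{-1}$ and $\log(2+\rho^2)\lesssim n(j)$. Hence, with probability at least $3/4$,
\begin{equation}\label{chi}
\chi_j(x)\le\rho_j(x)^2+2\phi(\rho_j(x)^2)+Cn(j)^2\qquad\text{for all }j\text{ and }x .
\end{equation}

Assume \eqref{chi}, fix $x$ and drop it from the notation. For $j$ in a block $A$, put $z_j=\bar g_j\,|\sum_{i\in A}\bar G_i|/\sum_{i\in A}\bar g_i^2$, with $0/0=0$. Then $|\sum_j\bar G_j|\le\sum_j\bar g_jz_j$. If $j^*$ ends the block containing $j$, then $[z]_j\le[z]_{j^*}=\chi_{j^*}$, $\rho_{j^*}\le\rho_j+1$ and $n(j^*)=n(j)$. Thus, for a large constant $B$,
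\[
[z]_j\le\rho_j^2+B\phi(\rho_j^2)+Bn(j)^2\qquad\text{and}\qquad[z]_j\le Bj .
\]
Let $z'$ be given by Lemma \ref{trim}. If $z_j'>0$, then $[z']_j\le\rho_j^2$. This is clear when $[z]_j\le\rho_j^2$, and otherwise it follows from $\phi([z]_j)\ge\phi(\rho_j^2)$. By monotonicity of $\rho_j$, it holds for all $j$.

For $l$ of scale $j$ put $y_l=z_j's_l/g_j$, again with $0/0=0$. This vector is admissible for $H^\mu(x)$: if the largest scale in a set $A$ of levels is $j$, then $\sum_{l\in A}y_l^2\le[z']_j\le\rho_j^2\le2\max_{l\in A}H_l^\mu(x)$. Therefore
\[
\Big|\sum_j\bar G_j\Big|\le\sum_jg_jz_j'+CR=\sum_ls_ly_l+CR\le\cG(s(x),H^\mu(x))+CR .
\]
With \eqref{disc} and Markov's inequality, we get $\cE\le\sup_x\cG(s(x),H^\mu(x))+CR$ with probability at least $1/2$. By concentration, the same bound holds for $\E\cE$ with a larger $C$. Now take the infimum over $\mu$.

\medskip\noindent\emph{Step 3: the comparison of $\cE_+$ and $\cE$.}
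Order the levels so that $a_1\ge a_2\ge\cdots$. For $\varsigma\in\{\pm1\}^L$ let $Y_\varsigma=\sup_x|\sum_l\varsigma_lZ_l(x)|$, so that $\cE_+=\max_\varsigma Y_\varsigma$. Let $\varsigma^n$ agree with $\varsigma$ for $l<2^n$ and equal $+1$ elsewhere. Then $Y_{\varsigma^0}=\cE$. Conditionally on the levels outside $[2^{n-1},2^n)$, the variables $Y_{\varsigma^n}$ and $Y_{\varsigma^{n-1}}$ have the same law. By concentration, their difference is centered and has Gaussian tails on the scale $2^{n/2}a_{2^{n-1}}$. For each $n$ there are at most $2^{2^n}$ such differences. Hence
\[
\E\cE_+-\E\cE\lesssim\sum_{n\ge1:\,2^{n-1}\le L}2^na_{2^{n-1}}\lesssim\sum_la_l .
\]
This completes \eqref{formula} and gives the upper bounds in \eqref{order}.

\medskip\noindent\emph{Step 4: the consequences of Condition 5.}
Let $Y$ be uniform on $\D$. A volume count gives $\dist(Y,X_l)\gtrsim N_l^{-1/d}$ with probability at least $3/4$. By Lemma \ref{cov},
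\begin{equation}\label{typical}
\PP(s_l(Y)\ge ca_l)\ge3/4\qquad\text{for each }l .
\end{equation}
Averaging shows that $\E\cE_+\gtrsim\sum_la_l$ and that some $Z(x_0)$ has variance $\gtrsim S^2$. In particular, $\E\cE\gtrsim S$.

For any $\mu$ we have $\E\mu(B(Y,\epsilon_j))\lesssim2^{-jd}$. So, on an event $F$ of probability at least $3/4$, $\mu(B(Y,\epsilon_j))\lesssim2^{-j/2}$ for all $j$. Thus there are constants $c_1>0$ and $j_0$ such that, on $F$, $H_l^\mu(Y)\ge c_1\log(\ee\Delta/r_l)$ for all levels of scale at least $j_0$. Take a vector $y$ attaining $\Psi$, and set its entries of scale below $j_0$ to zero. This lowers $\sum_la_ly_l$ by $O(S)$. On $F$ the vector $\sqrt{c_1}\,y$ is admissible for $H^\mu(Y)$, so \eqref{typical} gives
\[
\sup_x\cG(s(x),H^\mu(x))\ge\sqrt{c_1}\;\E\Big[\mathbf 1_F\sum_ls_l(Y)y_l\Big]\ge c\Psi-CS .
\]
By Step 1, $\E\cE\ge c\Psi-CR$. This proves \eqref{order} when $\Psi/S$ is large, and $\E\cE\gtrsim S$ proves it otherwise.

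If $\Psi/S\to\infty$, then $\cM\simeq\Psi$ and $\E|\cE-\cM|\lesssim R=o(\Psi)$. If instead $\Psi/S$ is bounded along a subsequence, Markov's inequality forces any deterministic equivalent of $\cE$ to be at most $C'S$ there, for some $C'$. Then $\PP(\cE>2C'S)\to0$, which contradicts $\operatorname{Var}Z(x_0)\gtrsim S^2$.
\end{proof}

We comment on the relation to \eqref{old}. By \eqref{G2}, $\Psi\le\sum_la_l\sqrt{2\log(\ee\Delta/r_l)}$, so Theorem \ref{main} contains that bound. If all $a_l$ equal $a$ and all $N_l$ equal $N$, the right side of \eqref{old} has order $aL\sqrt{\log N}$. Under Condition 5, the true orders are $a\sqrt{L\log N}$ for $\cE$ and $a\sqrt{L\log N}+aL$ for $\cE_+$.

\begin{remark}
Condition 3 enters only through the Sobolev stability of $I_l$ in Lemma \ref{cov}. If $\nu_l>\nu_{l,0}$ and $X_l$ is quasi-uniform and sufficiently dense, then $I_l$ is uniformly bounded on $W_2^{\nu_{l,0}+d/2}(\D)$; see \cite[Theorem 4.2]{nww} and \cite[Section 4]{tw}. The whole theorem then remains valid with $a_l=\sigma_lr_l^{\nu_{l,0}}$ for such levels, with constants that also depend on the mesh ratio.
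\end{remark}

\subsection{Sequential designs and use of the budget}
A \emph{sequential strategy} chooses each level and input, and when to stop, as measurable functions of the increments observed so far and of independent randomness. We require it to visit every level, as MLASCE does, and to respect a budget $\sum_lt_lN_l\le T$.

\begin{prop}\label{seq}
Assume Conditions 1 and 2, with $(\nu_l,\lambda_l)=(\nu_{l,0},\lambda_{l,0})$. For every sequential strategy, \eqref{formula} and the concentration statement hold conditionally on the data, with all quantities computed from the realized designs. Over all strategies and all estimators of $\sum_l\eta_l$, the smallest expected uniform error is
\[
\simeq\ \min\Big\{\cG\big((\sigma_lN_l^{-\nu_l/d})_l,(\log(\ee N_l))_l\big):\ N_l\in\{1,2,\dots\},\ \sum_lt_lN_l\le T\Big\}.
\]
\end{prop}

\begin{proof}
We use the classical argument on adaptive Gaussian information \cite{tww}. By induction on the number of runs, the conditional law of $(Z_l)_l$ given the data is its law for the realized designs, regarded as fixed. This proves the first claim. Symmetry and convexity give $\E\sup|Z+f|\ge\E\sup|Z|$ for deterministic $f$. So no estimator improves on the predictive mean, and enlarging the designs cannot increase $\E\cE$. Add to each $X_l$ a set of $N_l$ points with fill distance $\lesssim N_l^{-1/d}$. The new designs have $r_l\simeq N_l^{-1/d}$, and \eqref{order} gives the lower bound. Such sets alone, for a minimizing $(N_l)_l$, give the upper bound.
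\end{proof}

\begin{remark}
The allocation of \cite[Proposition 2]{eg} can lose a power of $L$, even if the true $\sigma_l$ are used as its weights. Take a common smoothness $\nu$ and put $\vartheta=\nu/d$. Let $\sigma_1t_1^\vartheta=1$, and $\sigma_lt_l^\vartheta=L^{-1/2-\vartheta}$ for $l\ge2$. As $T\to\infty$, the budget shares minimizing \eqref{old} become proportional to $(\sigma_lt_l^\vartheta)^{1/(1+\vartheta)}$. Level 1 then receives a share $\simeq L^{-1/(2+2\vartheta)}$, so $S\gtrsim L^{\vartheta/(2+2\vartheta)}T^{-\vartheta}$. Giving half the budget to level 1 and dividing the rest equally yields $S\lesssim T^{-\vartheta}$. In both cases $\E\cE\simeq S\sqrt{\log T}$ for large $T$. The loss is therefore a factor $\gtrsim L^{\nu/(2\nu+2d)}$.
\end{remark}

\section{The case of uniform tensor grids: exact constants and numbers of runs}\label{sec:grid}
On tensor grids, the measure $\mu$ and the kernel matrices can both be removed from \eqref{M}. For $\Lambda\subset\mathbb Z^d$ and $\kappa\ge0$, let
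\[
q_\nu(u;\Lambda,\kappa)=\inf_w\int_{\mathbb R^d}\Big|\ee^{\mathrm i\omega\cdot u}-\sum_{k\in\Lambda}w_k\ee^{\mathrm i\omega\cdot k}\Big|^2\frac{d\omega}{(\kappa^2+|\omega|^2)^{\nu+d/2}},
\]
where the weights are real and finitely supported. With $\mathbb N_0=\{0,1,\dots\}$, put
\[
q_\nu^{(i)}(u)=q_\nu(u;\mathbb Z^i\times\mathbb N_0^{d-i},0),\qquad 0\le i\le d .
\]
This is the limiting shape of the predictive variance near a face of dimension $i$. It depends only on $\nu$, $d$ and $i$, and it is even and $1$-periodic in each of the first $i$ coordinates. Enlarging $\Lambda$ lowers the infimum, so $q^{(i)}_\nu\le q_\nu^{(0)}$ and
\begin{equation}\label{mono}
q_\nu^{(0)}(u+k)\le q_\nu^{(0)}(u)\qquad(k\in\mathbb N_0^d).
\end{equation}
Let $b_l,\kappa_l$ be the constants in \eqref{matern} for $\eta_l$. In this section constants may depend on $L$.

\begin{thm}\label{grid}
Suppose that the following hold.
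\begin{enumerate}
\item $\D=[0,1]^d$ and $X_l=\{0,1/m_l,\dots,1\}^d$, so that $N_l=(m_l+1)^d$.
\item $L$ and the parameters $(\nu_l,\lambda_l)=(\nu_{l,0},\lambda_{l,0})$ are fixed.
\item $\min_lm_l\to\infty$. The ratios of the $m_l$ and the variances $\sigma_l^2$ may vary arbitrarily.
\end{enumerate}
Define
\[
v_l(x)^2=b_lm_l^{-2\nu_l}q^{(0)}_{\nu_l}(m_lx),\qquad H_l^\square(x)=\sum_{i=1}^d\log(1+m_lx_i),\qquad
\cM_\square=\sup_{x\in[0,1/2]^d}\cG\big(v(x),H^\square(x)\big).
\]
Then $\cE/\cM_\square\to1$ and $\cE_+/\cM_\square\to1$ in $L^1$.
\end{thm}

The convergence of the variances is supplied by the next lemma, proved in Appendix \ref{appB}.

\begin{lem}\label{limit}
On $[0,\infty)^d$, the functions $(q_\nu^{(i)})^{1/2}$ are bounded, $\gamma$-H\"older and positive off $\mathbb Z^d$. Also $q_\nu^{(0)}(u)-q_\nu^{(i)}(u)\to0$ uniformly as $\min(u_1,\dots,u_i)\to\infty$. In the setting of Theorem \ref{grid}, $\sup_{[0,1/2]^d}|s_l-v_l|=o(a_l)$.
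\end{lem}

We also need a pigeonhole fact. For $\varepsilon\in(0,1)$ and $w\ge0$,
\begin{equation}\label{bohr}
\mathcal P(w)=\{y\in[0,w]:\dist(m_ly,\mathbb Z)\le\varepsilon\text{ for all }l\}\quad\text{has measure at least }c_\varepsilon w,
\end{equation}
where $c_\varepsilon=\frac12\lceil1/\varepsilon\rceil^{-L}$. Indeed, cut the torus $(\mathbb R/\mathbb Z)^L$ into $\lceil1/\varepsilon\rceil^L$ equal boxes. Under $y\mapsto(m_ly)_l$, one box has a preimage in $[0,w]$ of measure at least $2c_\varepsilon w$. The distances from the points of this preimage to a fixed one of them belong to $\mathcal P(w)$.

\begin{proof}[Proof of Theorem \ref{grid}]
By \eqref{G1}, $\sum_la_l\sqrt{\log\log N_l}=o(\Psi)$. In view of Theorem \ref{main}, it suffices to prove $\cM=\cM_\square+o(\Psi)$. Since $H_l^\square\lesssim\log(\ee\Delta/r_l)$, changing each entry of the first argument of $\cG(\cdot,H^\square(x))$ by at most $\delta a_l$ changes its value by $O(\delta\Psi)$.

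For the upper bound, let $\mu$ be the product of $d$ copies of the law on $[0,1]$ that is symmetric about $1/2$ and has density proportional to $1/(y\log^2(\ee^2/y))$ on $(0,1/2]$. For $x_i\le1/2$, this law gives mass $\gtrsim(1+m_lx_i)^{-1}\log^{-2}N_l$ to $[x_i,x_i+1/(2m_l)]$. Since $r_l=\sqrt d/(2m_l)$, we get $H_l^\mu\le H_l^\square+C\log\log N_l$ on $[0,1/2]^d$. The symmetries of the cube, \eqref{G2} and Lemma \ref{limit} now give $\cM\le\cM_\square+o(\Psi)$.

For the lower bound, fix $\varepsilon$, any $\mu$ and any $x\in[0,1/2]^d$. Let $Y$ have independent coordinates, with $x_i-Y_i$ uniform on $\mathcal P(x_i)$, and with $Y_i=0$ if $x_i=0$. For each $l$ there is $k\in\mathbb N_0^d$ with $|m_lY+k-m_lx|\le\varepsilon\sqrt d$. So \eqref{mono} and Lemma \ref{limit} give
\[
s_l(Y)\ge v_l(x)-(C\varepsilon^\gamma+o(1))a_l .
\]
By \eqref{bohr}, $Y$ falls in any given ball of radius $r_l$ with probability at most $C_\varepsilon\exp(-H_l^\square(x))$. The same bound therefore holds for $\E\mu(B(Y,r_l))$. By Markov's inequality, some value of $Y$ satisfies $H_l^\square(x)\le H_l^\mu(Y)+C_\varepsilon'$ for all $l$. For this value, \eqref{G2} gives
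\[
\cG(s(Y),H^\mu(Y))\ge\cG(v(x),H^\square(x))-(C\varepsilon^\gamma+o(1))\Psi ,
\]
where $o(1)$ is uniform in $\mu$ and $x$. As $\varepsilon$ is arbitrary, $\cM\ge\cM_\square-o(\Psi)$.
\end{proof}

We can now pose the allocation problem for the error itself. For a common smoothness $\nu$ and a vector $k$ of $L$ positive integers, define
\[
V(k)=\max_{1\le i\le d}\ \frac{2i}d\ \sup_{x\in[0,\infty)^d}\ \sum_{l=1}^Lb_lk_l^{-2\nu}q_\nu^{(i)}(k_lx).
\]
The maximum over $i$ expresses a competition between the faces of the cube. Near a face of low dimension the variance can be larger, but there are fewer grid cells.

\begin{prop}\label{alloc}
Assume Conditions 1 and 2 of Theorem \ref{grid}, with $\nu_l=\nu$ for all $l$ and with $\sigma_l,t_l$ fixed. As $T\to\infty$,
\[
\min_{m:\ \sum_lt_lN_l\le T}\E\cE\ \sim\ C_*\,T^{-\nu/d}\sqrt{\log T},\qquad
C_*=\inf_k\Big(\sum_lt_lk_l^d\Big)^{\nu/d}V(k)^{1/2}\in(0,\infty).
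\]
For each $k$, the largest affordable integer multiple $m=nk$ attains the constant under the infimum.
\end{prop}

\begin{proof}
By Lemma \ref{limit}, $V(m)\simeq S^2$, so $0<C_*<\infty$. We claim that
\begin{equation}\label{comparable}
\cM_\square^2\sim V(m)\log T\qquad\text{if }\log N_l\sim\log T\text{ for all }l .
\end{equation}
Let $x\in[0,1/2]^d$, and suppose that exactly $i$ of its coordinates exceed $\log T/\min_lm_l$. By symmetry we may take them to be the first $i$. Then $H_l^\square(x)\le(i/d+o(1))\log T$ and $q_\nu^{(0)}(m_lx)=q_\nu^{(i)}(m_lx)+o(1)$, uniformly in $x$. So \eqref{G1} gives the upper bound in \eqref{comparable}.

Conversely, take $(i,x)$ attaining $V(m)$ up to $o(S^2)$. By periodicity we may assume $x_1,\dots,x_i\ge1$. If further coordinates exceed $1/2$, permute them to the front and increase $i$ accordingly. By $q_\nu^{(i)}\le q_\nu^{(0)}$ and Lemma \ref{limit}, this loses only $o(S^2)$. By \eqref{bohr}, we can add an element of $\mathcal P(1)$ to each of the first $i$ coordinates so that its distance from $\mathbb Z$ is at least $c_\varepsilon/3$. This loses $O(\varepsilon^\gamma S^2)$. Periodicity and evenness then move these coordinates into $[c_\varepsilon/3,1/2]$. The resulting point lies in $[0,1/2]^d$ and has $H_l^\square\ge(i/d-o(1))\log T$. Now \eqref{G1} and $q_\nu^{(0)}\ge q_\nu^{(i)}$ complete the proof of \eqref{comparable}.

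Since $V(nk)=n^{-2\nu}V(k)$, Theorem \ref{grid} and \eqref{comparable} prove the last assertion, and with it the upper bound on the minimum. Optimal grids thus have $S\lesssim\E\cE=O(T^{-\nu/d}\sqrt{\log T})$, which forces $\log N_l\sim\log T$ for all $l$. Hence \eqref{comparable} applies to them. Finally, $\sum_lt_lm_l^d\le T$ implies $V(m)^{1/2}\ge C_*T^{-\nu/d}$.
\end{proof}

\section{Analytical examples}\label{sec:ex}
Take $\D=[0,1]$, uniform grids, and correctly specified kernels with $\nu_l=1/2$. Each $Z_l$ is then an Ornstein--Uhlenbeck bridge between neighboring design points. With $\{u\}$ the fractional part of $u$,
\[
s_l(x)^2=\frac{c_l}{m_l}\,\bar q(m_lx)\big(1+O(m_l^{-1})\big),\qquad c_l=\frac{2\sigma_l^2}{\lambda_l},\qquad\bar q(u)=\{u\}(1-\{u\}).
\]
In particular, $b_lq_{1/2}^{(0)}=b_lq_{1/2}^{(1)}=c_l\bar q$ on $[0,\infty)$.

\subsection{Example 1: two levels on separated scales}
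Let $m_1=n^2$, $m_2=n$ and $w_l=c_l/(4m_l)$. Both variances are within a factor $1+o(1)$ of $w_l$ at a common point of $[1/4,1/2]$. To first order, the constraints are $y_2^2\le2\log n$ and $y_1^2+y_2^2\le4\log n$. Theorem \ref{grid} gives
\[
\cE\sim\begin{cases}2\sqrt{(w_1+w_2)\log n},&w_2\le w_1,\\ (\sqrt{w_1}+\sqrt{w_2})\sqrt{2\log n},&w_2\ge w_1.\end{cases}
\]
So variances add in one regime and standard deviations add in the other.

\subsection{Example 2: optimal grids with a rational ratio}
Let $L=2$ and let $k_1,k_2$ be coprime. Note that $\bar q(u)=\frac14-\dist(u,\frac12+\mathbb Z)^2$. The pair $(k_1x,k_2x)$ takes the value $(\frac12+y_1,\frac12+y_2)$ modulo $\mathbb Z^2$ for some $x$ exactly when $k_2y_1-k_1y_2\in\frac12(k_1-k_2)+\mathbb Z$. Minimizing $\sum_lc_ly_l^2/k_l$ under this constraint gives
\[
2V(k)=\frac{c_1}{k_1}+\frac{c_2}{k_2}-\frac{c_1c_2}{k_1k_2(c_1k_1+c_2k_2)}\,\mathbf 1_{\{k_1+k_2\text{ odd}\}} .
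\]
By Proposition \ref{alloc}, $C_*^2=\inf_k(t_1k_1+t_2k_2)V(k)$. Without the last term of $V$, the infimum would be $C_{\rm L}^2=\frac12(\sqrt{c_1t_1}+\sqrt{c_2t_2})^2$. It would correspond to the ratio $k_1/k_2=\varrho:=\sqrt{c_1t_2/(c_2t_1)}$ given by a Lagrange multiplier.

Suppose that $\varrho$ is irrational. Two consecutive convergents of its continued fraction have determinant $\pm1$, so infinitely many convergents $k_1/k_2$ have $k_1+k_2$ odd. For these, missing $\varrho$ costs $O(k_2^{-4})$, while the last term gains an amount of order $k_2^{-2}$. Hence $C_*<C_{\rm L}$. The gain is always $O(1/(k_1k_2))$, so only finitely many coprime pairs come near $C_*$. It follows that, for all large budgets, the optimal ratio $m_1/m_2$ is exactly one of finitely many rational numbers. No allocation with $m_1/m_2\to\varrho$ is asymptotically optimal.

\subsection{Example 3: a growing number of equally important levels}
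Let $\sigma_l^2=2^{-l}$, $\lambda_l=2$ and $m_l=2^{L-l}$, and let $L\to\infty$. If $t_l=2^l$, all levels use comparable shares of the budget. Put $a=2^{-L/2}$. Then $S\simeq a\sqrt L$ and $\Psi\simeq aL$, while \eqref{old} has order $aL^{3/2}$. We show that
\begin{equation}\label{ergodic}
\frac{\cE}{aL}\longrightarrow\max_\pi\Big(2h(\pi)\int\bar q\,d\pi\Big)^{1/2}\qquad\text{in }L^1 .
\end{equation}
Here $\pi$ ranges over the invariant probability measures of $x\mapsto2x\bmod1$, and $h(\pi)$ is the entropy.

Entropy is affine and upper semicontinuous for this map, so a maximizer $\pi_*$ exists. Put $h_*=h(\pi_*)$, $q_*=\int\bar q\,d\pi_*$ and $\theta=h_*/q_*$. Differentiating along segments from $\pi_*$ shows that $\pi_*$ maximizes $h(\pi)+\theta\int\bar q\,d\pi$, with value $2h_*$. An equilibrium state of a H\"older potential is ergodic and has the Gibbs property \cite[Chapter 1]{bowen}. That is, if $D_j(x)$ is the dyadic interval of length $2^{-j}$ containing $x$, and $F_j(x)=\sum_{i=0}^{j-1}\bar q(2^ix)$, then
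\[
-\log\pi_*(D_j(x))=2h_*j-\theta F_j(x)+O(1).
\]
Taking $\mu=\pi_*$ and using \eqref{G1}, we find
\[
\cM\le a\sup_x\sqrt{2\,(F_L(x)+C)\,(2h_*L-\theta F_L(x)+C)}\le aL\sqrt{2h_*q_*}+O(a).
\]

Conversely, let $Y$ have law $\pi_*$. For any $\mu$ we have $\E\big[\mu(B(Y,2^{-j}))/\pi_*(D_j(Y))\big]\le4$. So, with probability at least $1/2$, this ratio is at most $8L$ for all $j\le L$. By the ergodic theorem, some value of $Y$ therefore satisfies
\[
F_j(Y)=q_*j+o(L),\qquad-\log\mu(B(Y,2^{-j}))\ge h_*j-o(L),
\]
uniformly in $j\le L$ and $\mu$. Give the level with $m_l=2^i$ the value $y_l=\sqrt{2\theta\bar q(2^iY)}$ if $i\ge\varepsilon L$, and the value zero otherwise. For large $L$ this vector is admissible for $H^\mu(Y)$, and $\sum_ls_l(Y)y_l=(1-\varepsilon+o(1))\,aL\sqrt{2h_*q_*}$. Theorem \ref{main} now gives \eqref{ergodic}.

\section{Conclusions}
We have replaced the sum of single-level error bounds by a formula for the uniform error of a multilevel GP emulator. For space-filling designs and correct smoothness, it is exact to first order in every regime where a deterministic first-order value exists. On tensor grids it yields the exact constant of the optimal allocation. The examples show that this constant depends on the relative position of the grids, and not only on their sizes.

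Three questions remain. If the working kernels are strictly rougher than the true ones, \eqref{formula} still holds, but its remainder may exceed $\cM$. Proposition \ref{alloc} identifies the best constant among tensor grids, whereas Proposition \ref{seq} determines the optimum over all strategies only up to a constant factor. Finally, our sequential result allows estimated hyperparameters in the choice of the design, but not in the final predictor.

\appendix
\section{Proofs of Lemmas \ref{cov} and \ref{trim}}\label{appA}
\begin{proof}[Proof of Lemma \ref{cov}]
Let $\xi$ be a variable of unit variance in the closed linear span of $\{\eta_l(x):x\in\D\}$. The function $u=\E[\eta_l(\cdot)\xi]$ has norm one in the RKHS of $\eta_l$. The function $f=\E[Z_l(\cdot)\xi]=u-I_lu$ vanishes on $X_l$. Put $\beta=\nu_l+d/2$. Condition 3 and the projection property give $\|f\|_{W_2^\beta}\lesssim\|u\|_{W_2^\beta}\lesssim\sigma_l$. By \eqref{zeros} and interpolation between $L^2$ and $W_2^\beta$,
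\[
\|f\|_{L^2}\lesssim a_lr_l^{d/2},\qquad\|f\|_{W_2^{d/2+\gamma}}\lesssim a_lr_l^{-\gamma}.
\]
Sobolev embedding gives $|f(x)-f(x')|\lesssim a_l(|x-x'|/r_l)^\gamma$. Every point is within $r_l$ of a zero of $f$, so $|f|\lesssim a_l$. Taking the supremum over $\xi$ proves the first two bounds. The third follows from the $L^2$ estimate with $\xi=Z_l(x)/s_l(x)$, and is trivial if $s_l(x)=0$.

Now let $\nu_l=\nu_{l,0}$ and $r=\dist(x,X_l)>0$. Let $u$ be a fixed smooth bump, rescaled so that it is supported inside $B(x,r)$ and $u(x)=1$. Then $\|u\|_{W_2^\beta}\lesssim r^{-\nu_l}$, so $u=\E[\eta_l(\cdot)\xi]$ for some $\xi$ with standard deviation $\lesssim\sigma_l^{-1}r^{-\nu_l}$. Since $I_lu=0$, we have $\E[Z_l(x)\xi]=1$. The Cauchy--Schwarz inequality gives the lower bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{trim}]
A level of scale $j$ has $2\log(\ee\Delta/r_l)\ge j$. Hence $y_l=z_ja_l/(\sqrt B\alpha_j)$ is admissible in the definition of $\Psi$, and
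\begin{equation}\label{test}
\sum_j\alpha_jz_j\le\sqrt B\,\Psi .
\end{equation}
Put $A_n^2=\sum_{n(j)=n}\alpha_j^2$. The vector with entries $2^{n(j)/2}\alpha_j/A_{n(j)}$, where $0/0=0$, satisfies the hypothesis with $B=4$. So \eqref{test} also gives $\sum_n2^{n/2}A_n\le2\Psi$. Write $P=\ee+\Psi/S$. We reduce $z$ in two stages.

The function $w(u)=\min\{1,B\phi(u)/u\}$ is nonincreasing on $(0,\infty)$. Let $T_j=([z]_{j-1},[z]_j]$ and $\tilde z_j=\big(\int_{T_j}(1-w)\big)^{1/2}$. If $\tilde z_j>0$, then $w([z]_j)<1$, and so
\[
[\tilde z]_j\le[z]_j-[z]_j\,w([z]_j)=[z]_j-B\phi([z]_j).
\]
For $z_j>0$ we have
\[
z_j-\tilde z_j\le\frac1{z_j}\int_{T_j}w\le z_jw(P^2)+\Big(\int_{T_j\cap(0,P^2]}w^2\Big)^{1/2}.
\]
By \eqref{test} and the Cauchy--Schwarz inequality,
\[
\sum_j\alpha_j(z_j-\tilde z_j)\le\sqrt B\,\Psi w(P^2)+S\Big(\int_0^{P^2}w^2\Big)^{1/2}\le C(B)S\log^{3/2}P .
\]

Next, for each $n$, subtract a total of $Bn^2$ from the numbers $\tilde z_j^2$ with $n(j)=n$. Proceed in increasing order of $j$ and exhaust each number before moving on, stopping early if all are exhausted. Call the results $(z_j')^2$. If $z_j'>0$, the full amount $Bn(j)^2$ has been subtracted at indices up to $j$, which gives the required inequality. Since $(\tilde z_j-z_j')^2\le\tilde z_j^2-(z_j')^2$, this stage costs at most $\sqrt B\sum_nnA_n$. With $n_0=\lceil2\log_2P\rceil$,
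\[
\sum_nnA_n\le n_0^{3/2}S+2\Psi\sup_{n>n_0}n2^{-n/2}\lesssim S\log^{3/2}P=R .\qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{limit}}\label{appB}
\begin{proof}
We omit the index $\nu$. Put $\beta=\nu+d/2$ and $\|F\|_\kappa^2=\int|F|^2(\kappa^2+|\omega|^2)^{-\beta}d\omega$. Let $\Lambda$ be a product of $d$ factors, each equal to $\mathbb Z$ or $\mathbb N_0$.

\medskip\noindent\emph{Step 1: $q(u;\Lambda,\kappa)\to q(u;\Lambda,0)$ as $\kappa\downarrow0$.}
Fix an integer $n\ge\beta$. The weights of tensor Lagrange interpolation on $\{0,\dots,n-1\}^d$ give a bounded function $F=\ee^{\mathrm i\omega\cdot u}-\sum_kw_k\ee^{\mathrm i\omega\cdot k}$ that is $O(|\omega|^n)$. Thus $\|F\|_0<\infty$. By monotonicity, $q(u;\Lambda,\kappa)$ increases to a limit $q_+\le q(u;\Lambda,0)<\infty$.

Choose trigonometric polynomials $P_\kappa$, with real coefficients and frequencies in $\Lambda$, such that $\|F-P_\kappa\|_\kappa^2\to q_+$. They are bounded in $L^2$ of the torus. Along a subsequence they converge weakly there to some $P$, again with real coefficients and frequencies in $\Lambda$. For each $\kappa'>0$, the norm $\|\cdot\|_{\kappa'}$ is continuous on $L^2$ of the torus, so weak lower semicontinuity gives $\|F-P\|_{\kappa'}^2\le q_+$. Letting $\kappa'\downarrow0$ yields $\|F-P\|_0^2\le q_+$, and in particular $\|P\|_0<\infty$.

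It remains to approximate $P$ in $\|\cdot\|_0$ by polynomials of the same kind. Put $\zeta=\ee^{\mathrm i\omega_1}$. For $0<t<1$ we have $|1-\zeta|\le2|1-t\zeta|$. By dominated convergence, $(1-\zeta)^n(1-t\zeta)^{-n}P\to P$ in $\|\cdot\|_0$ as $t\uparrow1$. The function $(1-t\zeta)^{-n}P$ is square integrable on the torus and has frequencies in $\Lambda$. The periodization of $|1-\zeta|^{2n}|\omega|^{-2\beta}$ is bounded. So truncating the Fourier series of $(1-t\zeta)^{-n}P$ and multiplying by $(1-\zeta)^n$ gives the required approximation.

As a consequence, suppose that $\kappa_m\to0$ and that sets $\Lambda_m\subset\Lambda$ \emph{exhaust} $\Lambda$, meaning that each point of $\Lambda$ eventually belongs to $\Lambda_m$. Then
\begin{equation}\label{exhaust}
q(u;\Lambda_m,\kappa_m)\to q(u;\Lambda,0).
\end{equation}
Indeed, the left side lies between $q(u;\Lambda,\kappa_m)$ and $q(u;\Lambda_m,0)$. The first converges by Step 1, and the second because the weights are finitely supported.

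\medskip\noindent\emph{Step 2: regularity and uniformity.}
Put $q_m(u)=q(u;\{0,\dots,m\}^d,\kappa_l/m)$. A change of variables in \eqref{matern} gives $s_l(x)^2=b_lm_l^{-2\nu}q_{m_l}(m_lx)$. By Lemma \ref{cov}, the functions $q_m^{1/2}$ on $[0,m]^d$ are bounded, $\gamma$-H\"older and $\gtrsim\dist(u,\mathbb Z^d)^\nu$, uniformly in $m$. By \eqref{exhaust}, $q^{(0)}$ is the pointwise limit of $q_m$, and $q^{(i)}$ is a pointwise limit of integer translates of $q^{(0)}$. So these functions inherit all three properties.

Take any sequence $u_m\in[0,m/2]^d$. Along a subsequence, each coordinate either converges or tends to infinity. Let $k_m$ consist of the integer parts of the divergent coordinates and of zeros elsewhere. Along a further subsequence, $u_m-k_m\to u$. The sets $\{0,\dots,m\}^d-k_m$ and $\mathbb N_0^d-k_m$ exhaust the same product $\Lambda$. By \eqref{exhaust} and equicontinuity, $q_m(u_m)$ and $q^{(0)}(u_m)$ both tend to $q(u;\Lambda,0)$. Hence $q_m-q^{(0)}\to0$ uniformly on $[0,m/2]^d$, which proves the last assertion.

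The same argument applies to a sequence in $[0,\infty)^d$ whose first $i$ coordinates diverge, since the translates of $\mathbb N_0^d$ and of $\mathbb Z^i\times\mathbb N_0^{d-i}$ then exhaust the same $\Lambda$. This proves the assertion on $q^{(0)}-q^{(i)}$.
\end{proof}

\end{document}
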